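# The Wasserstein Barycenter of Three or More Generic Continuous Planar Densities Has Nowhere Dense Support, with Application to Entropic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yufereva, Persiianov, Dvurechensky, Gasnikov and Kovalev analyse their decentralized barycenter algorithm using a minimum principle: a lower bound on the input histograms passes to their entropy regularized barycenter. We show that no such principle holds, even locally. Fix $m\ge3$ and a planar convex body. For a dense $G_\delta$ set of $m$-tuples of continuous positive densities, in the uniform topology, the quadratic Wasserstein barycenter has nowhere dense support. The optimal maps onto it are then continuous on no open set. Two densities never behave in this way.

Now discretize such densities on a square with $d$ pixels and regularization $\gamma$. Every disc meeting the support contains a smaller disc on which the regularized barycenter is at most $e^{-c/\gamma}/d$, for small $\gamma$ and large $d$. Up to the value of $c$, this matches a lower bound valid for all positive histograms.

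**Keywords:** Wasserstein barycenter, minimum principle, entropy regularization, Monge–Ampère system, Baire category

## 1 Introduction

The Wasserstein barycenter (WB) averages probability measures, such as images, in the geometry of optimal transport. It is usually computed after entropy regularization. The gradient of the regularized objective blows up at the boundary of the simplex. For first-order methods it therefore matters how far the barycenter is from that boundary.

Yufereva, Persiianov, Dvurechensky, Gasnikov and Kovalev [1] meet this question when they apply the accelerated method ADOM [2] to the WB problem on time-varying networks. They assume that all entries of the inputs are at least $\delta$. Their Lemma 7 asserts that all entries of the regularized barycenter are then at least $\min\{1/e,\delta\}$, whatever the regularization $\gamma$. Their Proposition 1 deduces a gradient bound on a neighborhood of the barycenter whose radius does not depend on $\gamma$.

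This paper asks how much positivity a barycenter really inherits from its inputs. For three or more planar images the assertion above is false, and it fails generically on every open set.

### 1.1 Related work

The communication rate in [1] agrees, up to logarithms, with the later lower bounds of [3] for decentralized subgradient methods. Those bounds concern general convex functions and say nothing about the structure of barycenters.

Upper bounds on densities do pass to the barycenter [4, 5]; see [6] for recent results on integrability. Much less is known about lower bounds. The barycenter solves an obstacle problem for a system of Monge–Ampère equations [4], and Carlier, Eichinger and Kroshnin [7] point out how little is known about its support. The closest examples we know are those of Santambrogio and Wang [8], in which two measures with convex supports have an interpolant with non-convex support; see also [9].

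For a single transport problem the regularity theory is strong. Between densities bounded above and below on bounded open sets, the optimal map is continuous if the target is convex [10]. Without convexity it is still continuous on an open set of full measure [11]. We show that even this partial regularity fails for the maps from continuous positive densities to their barycenter.

Two devices in the proof are classical. One is to accumulate small changes of a Hessian over many scales, in the spirit of Wang's counterexamples [12]. The other is the blow-up method of partial regularity, as in Evans [13], which gives the auxiliary Lemma 5.

### 1.2 Contributions

- **(Support)** For every $m\ge3$, the barycenter of a generic $m$-tuple of continuous positive densities on a planar convex body has nowhere dense support (Theorem 1).
- **(Maps)** For these tuples, the optimal maps onto the barycenter are continuous on no open set (Corollary 1).
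- **(Regularization)** The best general lower bound on the entries of the regularized barycenter has the form $e^{-\Theta(1/\gamma)}/d$. This remains true for three images within any fixed factor of uniform (Theorem 2).

The main idea is to avoid constructing a free boundary. We build a solution of the Monge–Ampère system whose "barycenter" is slightly negative somewhere, and insert it into a given solution at the price of a uniformly small change of the data. A uniqueness argument then shows that the true barycenter of the new data must have a hole nearby.

**Paper organization.** Section 2 sets up the problem and Section 3 states the main results. Section 4 treats the regularized discrete problem of [1]. The longer proofs are in the Appendices.

**Notation.** We write $\nabla^2$ for the Hessian and $B_r(x)$ for an open disc, with $B_r=B_r(0)$. The dilation of a disc or ellipse $E$ about its center by a factor $k$ is $kE$. For symmetric $2\times2$ matrices put $X:Y=\operatorname{tr}XY$. The cofactor map $\operatorname{cof}$ is linear and preserves the order $\preceq$, and
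$$\det(X+Y)=\det X+\operatorname{cof}X:Y+\det Y.\tag{1}$$
The field $\operatorname{cof}\nabla^2u$ is divergence free. Positive constants $c,C$ may depend on all objects fixed before them.

## 2 Barycenters of densities

### 2.1 The barycenter problem

Let $\Omega\subset\mathbb R^2$ be compact and convex, with nonempty interior. Let $\mathcal D_m$ be the set of tuples $\mu=(\mu_1,\dots,\mu_m)$ of continuous, strictly positive probability densities on $\Omega$, with the uniform norm. It is an open subset of a complete metric space, so Baire's theorem applies to it.

The *barycenter* of $\mu$ is the probability measure $\nu$ that minimizes $\sum_iW_2^2(\mu_i,\nu)$. It is unique, is supported in $\Omega$, and has a bounded density [4].

### 2.2 The optimality system

A *potential* is a continuous convex function $u$ on $\Omega$ with $\nabla u\in\Omega$ almost everywhere. Put $u^*(y)=\max_{x\in\Omega}(x\cdot y-u(x))$. For almost every $y$ the maximizer is unique and equals $\nabla u^*(y)$.

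Potentials $u=(u_1,\dots,u_m)$ and a measure $\nu$ form a *solution* for $\mu$ if
$$w:=\frac{|x|^2}2-\frac1m\sum_iu_i\ge0\ \text{ on }\Omega,\qquad w=0\ \text{ on }\operatorname{supp}\nu,\qquad(\nabla u_i^*)_\#\mu_i=\nu\ \text{ for all }i.\tag{2}$$
We normalize by $u_1(o)=\dots=u_m(o)$ at a fixed point $o\in\partial\Omega$. We call $w$ the *gap*. The open set $\{w>0\}$ carries no mass.

**Lemma 1.** *Every $\mu\in\mathcal D_m$ has exactly one solution, and its measure $\nu$ is the barycenter. The potentials (in the uniform norm) and $\nu$ (in the weak topology) depend continuously on $\mu$.*

*Proof.* See Appendix A. ∎

## 3 Main results

**Theorem 1.** *Let $m\ge3$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal D_m$ such that, for $\mu\in\mathcal G$, every point of $\operatorname{supp}\nu$ is a limit of points at which $w>0$. In particular, $\operatorname{supp}\nu$ is a nowhere dense set of positive area.*

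*Proof.* See Appendix B. ∎

**Remark 1.** The condition $m\ge3$ is necessary. For $m=2$ the barycenter is the image of $\mu_1$ under $\frac12(\mathrm{id}+T)$, where $T$ is the optimal map from $\mu_1$ to $\mu_2$. This map is injective by monotonicity of $T$, and continuous in the interior of $\Omega$ by [10]. Hence the support is the closure of an open set.

**Remark 2.** By Lemma 1 the set $\{\mu:w\not\equiv0\}$ is open. For $m\ge3$ it contains $\mathcal G$. It therefore contains tuples of polynomial densities arbitrarily close to any given tuple, including the uniform one.

**Corollary 1.** *For $\mu\in\mathcal G$ and each $i$, the optimal map from $\mu_i$ to $\nu$ has no continuous version on any nonempty open subset of $\Omega$.*

*Proof.* Otherwise $u_i^*$ is $C^1$ on an open set $V$, and $\nabla u_i^*(V)\subset\operatorname{supp}\nu$. Since $\nu(\partial\Omega)=0$, we can shrink $V$ so that this image lies in the interior of $\Omega$.

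At an interior zero of $w$, a paraboloid touches $\sum_ju_j$ from above, so each convex function $u_j$ is differentiable there. Thus $\nabla u_i(\nabla u_i^*(y))=y$ on $V$, and $\nabla u_i^*$ is injective on $V$. By invariance of domain its image is open, contradicting Theorem 1. ∎

## 4 Entropy regularized barycenter problem

### 4.1 The discrete problem

Take positive histograms $q_1,\dots,q_m$ on $d$ points and a cost matrix $M$ with entries in $[0,\|M\|_\infty]$. As in [1], let
$$\mathcal W_{\gamma,q}(p)=\min\Big\{\langle M,X\rangle+\gamma\sum_{k,l}X_{kl}\ln X_{kl}\ :\ X\ge0,\ X\mathbf 1=p,\ X^\top\mathbf 1=q\Big\},$$
and let $p_\gamma$ minimize $\sum_i\mathcal W_{\gamma,q_i}$ over the simplex.

For $\Omega=[0,1]^2$, the *discretization* of $\mu\in\mathcal D_m$ divides $\Omega$ into $d=N^2$ equal square pixels with centers $\omega_k$. It sets $M_{kl}=|\omega_k-\omega_l|^2$, and $[q_i]_k$ is the $\mu_i$-mass of pixel $k$.

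### 4.2 Resulting bounds

**Theorem 2.**

1. *For all positive histograms and all $\gamma>0$, every entry of $p_\gamma$ is at least $e^{-\|M\|_\infty/\gamma}/d$.*
2. *For the discretizations of any $\mu\in\mathcal D_m$,*
$$\max_k\big|\gamma\ln(d\,[p_\gamma]_k)+2w(\omega_k)\big|\to0$$
*as $\gamma\to0$ and $d\to\infty$, at any relative speed.*
3. *Let $m\ge3$ and $\mu\in\mathcal G$. Every open disc meeting $\operatorname{supp}\nu$ contains a disc $D'\subset\Omega$ such that, for some $c>0$, all small $\gamma$ and all large $d$,*
$$[p_\gamma]_k\le e^{-c/\gamma}/d\qquad\text{whenever }\omega_k\in D'.\tag{3}$$

*Proof.* See Appendix C. ∎

Part 1 is elementary and serves as the matching bound. By part 2, inequality (3) holds on some disc whenever $w\not\equiv0$. By Remark 2, for any $\eta>0$ this happens for three histograms with all entries in $[(1-\eta)/d,(1+\eta)/d]$. So Lemma 7 of [1] is false, and it remains false if its bound is multiplied by any power of $\gamma$.

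### 4.3 Consequences for the dual method

The method of [1] minimizes $\sum_i\mathcal W^*_{\gamma,q_i}(z_i)+\frac r2\sum_i\|z_i\|^2$ subject to $\sum_iz_i=0$. Here, by [14],
$$\mathcal W^*_{\gamma,q}(z)=\gamma\sum_l[q]_l\ln\sum_ke^{([z]_k-M_{kl})/\gamma}+\text{const}.$$
One might hope that nearly uniform inputs make the dual well conditioned even for $r=0$. They do not.

**Corollary 2.** *Suppose that (3) holds at two pixels. Then $p_\gamma$ is within Euclidean distance $2e^{-c/\gamma}/d$ of the boundary of the simplex. Moreover, restrict the dual objective with $r=0$ to $\{\sum_iz_i=0,\ z_i\perp\mathbf 1\}$. Its Hessian at the minimizer has an eigenvalue at most $e^{-c/\gamma}/(\gamma d)$.*

*Proof.* For the first claim, move the mass of one such pixel to another pixel. For the second, differentiation gives $\nabla^2\mathcal W^*_{\gamma,q}\preceq\gamma^{-1}\operatorname{diag}(\nabla\mathcal W^*_{\gamma,q})$. At the minimizer each gradient equals $p_\gamma$ [14]. Test the Hessian on the direction in which $z_1=-z_2$ is the difference of the indicators of the two pixels and the other $z_i$ vanish. ∎

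**Remark 3.** The gradient of $\mathcal W_{\gamma,q}$ is unbounded near the boundary of the simplex, so the neighborhood in Proposition 1 of [1] must be exponentially small. This does not refute the iteration bound of [1]. In particular, the bias caused by $r$ can be bounded without a minimum principle. Appendix C gives a dual minimizer with $\|z_i\|^2\le d\|M\|_\infty^2$, so the added term changes the optimal value by at most $\frac r2md\|M\|_\infty^2$.

## References

1. O. Yufereva, M. Persiianov, P. Dvurechensky, A. Gasnikov, D. Kovalev. Decentralized convex optimization on time-varying networks with application to Wasserstein barycenters. arXiv:2205.15669.
2. D. Kovalev, E. Shulgin, P. Richtárik, A. Rogozin, A. Gasnikov. ADOM: Accelerated decentralized optimization method for time-varying networks. arXiv:2102.09234.
3. D. Kovalev, E. Borodich, A. Gasnikov, D. Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031.
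4. M. Agueh, G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43 (2011).
5. Y.-H. Kim, B. Pass. Wasserstein barycenters over Riemannian manifolds. *Adv. Math.* 307 (2017).
6. C. Brizzi, L. Portinale. On the $q$-integrability of $p$-Wasserstein barycenters. arXiv:2602.18293.
7. G. Carlier, K. Eichinger, A. Kroshnin. Entropic-Wasserstein barycenters: PDE characterization, regularity and CLT. arXiv:2012.10701.
8. F. Santambrogio, X.-J. Wang. Convexity of the support of the displacement interpolation: counterexamples. *Appl. Math. Lett.* 58 (2016).
9. M. Zobel, A. Munk. Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.
10. L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5 (1992).
11. A. Figalli, Y.-H. Kim. Partial regularity of Brenier solutions of the Monge–Ampère equation. *Discrete Contin. Dyn. Syst.* 28 (2010).
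12. X.-J. Wang. Some counterexamples to the regularity of Monge–Ampère equations. *Proc. Amer. Math. Soc.* 123 (1995).
13. L. C. Evans. Quasiconvexity and partial regularity in the calculus of variations. *Arch. Rational Mech. Anal.* 95 (1986).
14. M. Cuturi, G. Peyré. A smoothed dual approach for variational Wasserstein problems. *SIAM J. Imaging Sci.* 9 (2016).
15. Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44 (1991).
16. S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18 (1964).

## Appendix A. The optimality system and its properties

We use the following results of [4, Propositions 3.5 and 3.8, Theorem 5.1]. The barycenter $\nu$ of bounded, compactly supported densities is unique and has a bounded density. There are convex functions $\psi_i$ with $(\nabla\psi_i)_\#\mu_i=\nu$ whose Legendre transforms have average at most $|x|^2/2$, with equality $\nu$-almost everywhere.

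*Proof of Lemma 1.* Put $u_i(x)=\sup_{y\in\Omega}(x\cdot y-\psi_i(y))$. This potential is at most the Legendre transform of $\psi_i$ and equals it $\nu$-almost everywhere. Hence (2) holds.

Conversely, let $(u,\nu)$ satisfy (2). For every probability measure $\nu'$ on $\Omega$,
$$\frac12\sum_iW_2^2(\mu_i,\nu')\ge\sum_i\int\Big(\frac{|y|^2}2-u_i^*\Big)d\mu_i+m\int w\,d\nu',$$
with equality for $\nu'=\nu$. So $\nu$ is the barycenter. By uniqueness of the optimal map [15], $u_i^*$ is determined on $\Omega$ up to a constant. So is $u_i(x)=\max_{y\in\Omega}(x\cdot y-u_i^*(y))$. The normalization and $\min w=0$ fix the constants.

The last condition in (2) says that some coupling of $\nu$ and $\mu_i$ is carried by $\{u_i(x)+u_i^*(y)=x\cdot y\}$. In this form (2) is stable under limits. Normalized solutions are bounded and equi-Lipschitz, so compactness and uniqueness give continuity. ∎

**Lemma 2.** *Let $w\equiv0$ on an open disc $D\subset\Omega$. Then $u_i\in C^{1,1}(D)$ and $0\preceq\nabla^2u_i\preceq mI$. For bounded Borel functions $f,\phi$ with $\phi=0$ outside $D$,*
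$$\int_\Omega\phi(\nabla u_i^*(y))f(y)\,dy=\int_D\phi\,f(\nabla u_i)\det\nabla^2u_i\,dx.$$
*In particular, $\nu$ has density $\mu_i(\nabla u_i)\det\nabla^2u_i$ on $D$.*

*Proof.* Both $u_i$ and $\frac m2|x|^2-u_i$ are convex on $D$, which gives the first claim. For almost every $y$, a point $x\in D$ satisfies $\nabla u_i(x)=y$ exactly when $x=\nabla u_i^*(y)$. Apply the area formula to $\nabla u_i$. ∎

## Appendix B. Proof of Theorem 1

Throughout, $m\ge3$. The theorem will follow from one perturbation statement.

**Proposition 1.** *Let $\mu\in\mathcal D_m$ be Lipschitz. Let $D\subset\Omega$ be an open disc with $w\equiv0$ on $D$ and $\nu(D)>0$. Then there are tuples in $\mathcal D_m$ arbitrarily close to $\mu$ whose gap is positive somewhere in $D$.*

### B.1 The linear model

Fix pairwise non-parallel vectors $e_1=(1,1)$, $e_2=(1,-1)$, $e_3=(1,0)$ and unit vectors $e_4,\dots,e_m$. Put $L_i=(e_i\cdot\nabla)^2$ and $\ell_i(x)=\det(e_i,x)$. Then
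$$L_1=\Delta+2\partial_{12},\qquad L_2=\Delta-2\partial_{12},\qquad L_3=\partial_{11}.$$
By (1), $L_i$ is the linearization of $\det\nabla^2$ at $\ell_i^2/2$.

The operator $L_i$ annihilates $\ell_i^2$ and every quartic form divisible by $\ell_i^3$. For $i=1,2,3$ these forms span all quadratic and all quartic forms. Hence, for any $b_i>0$, there are quadratic forms $Q_i$ and quartic forms $V_i$ with
$$L_iQ_i=b_i,\qquad L_iV_i=b_i|x|^2,\qquad\sum_iQ_i=\sum_iV_i=0.\tag{4}$$
Indeed, solve each equation separately and correct the sums by elements of the kernels.

**Lemma 3.** *For every $\eta>0$ there are numbers $b_i>0$ and smooth functions $v_1,\dots,v_m,\rho$ on $\mathbb R^2$ such that:*

- *(a) $\sum_iv_i=0$; outside a compact set, $\rho=1$ and each $v_i$ is a quadratic form plus a constant;*
- *(b) $\rho>0$ away from the origin, and $|L_iv_i/b_i-\rho|\le\eta\rho$ everywhere;*
- *(c) near the origin the $v_i$ are polynomials and $L_iv_i/b_i=\rho=|x|^2$.*

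*Proof.* Fix an even cutoff $\zeta$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Fix an even smooth function $\psi$ supported in $[-1,1]$, with $\int\psi=0$, $\psi(0)=-1$ and $\psi(t)\ge t^2-1$ on $[-1,1]$. Let $\delta>0$ be small. The constants in $O(\delta)$ below are absolute.

*Step 1: a slowly varying well.* Choose a smooth nondecreasing function $\theta$ on $[0,\infty)$ and $R\ge1$ with
$$\theta(0)=\delta,\qquad\theta'(0)>0,\qquad\theta=1\text{ on }[R^2,\infty),\qquad s\theta'+s^2|\theta''|\le\delta\theta.$$
For example, take $\ln\theta(s)=F(\kappa\ln(1+s))$ with $\kappa$ small, where $F$ rises from $\ln\delta$ to $0$ and $F'(0)>0$.

Put $P=\frac12\theta(s)x_1x_2$ with $s=|x|^2$. Then
$$\rho_0:=2\partial_{12}P=\theta+2s\theta'+4x_1^2x_2^2\theta'',\qquad\Delta P=x_1x_2(2s\theta''+6\theta').$$
Hence $\rho_0\ge(1-\delta)\theta$ and $|\Delta P|\le3\delta\theta$.

*Step 2: a thin ridge that lowers the bottom of the well to zero.* Let $\Psi$ be the even function supported in $[-h,h]$ with $\Psi''(t)=\delta\psi(t/h)$. Put
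$$\rho_1=\rho_0+\Psi''(x_2)\zeta(x_1/R).$$
On the rectangle $|x_1|\le R$, $|x_2|\le h$ we have, with $c,C$ independent of $h$,
$$\rho_1\ge cx_1^2+(\delta h^{-2}-C)x_2^2,\qquad|\Delta P|\le C|x_1x_2|.$$
For $|x_2|\ge h$ we have $\rho_1=\rho_0$. For $|x_1|\ge R$ we have $\rho_1=1+O(\delta)$ and $\Delta P=0$. Fixing $h$ small therefore gives
$$\rho_1(0)=0,\qquad\rho_1\ge c\min\{|x|^2,1\},\qquad|\Delta P|\le4\delta\rho_1.$$
Moreover, $\rho_1=1$ outside a compact set.

*Step 3: the functions $v_i$.* For $i\ge3$ use orthonormal coordinates $(\xi,\tau)$ with $\xi$ along $e_i$, and put
$$g_i=\frac{\xi^2}2+\zeta(\xi/R_1)\int_0^\xi(\xi-\xi')\big(\rho_1(\xi',\tau)-1\big)\,d\xi'.$$
The integral vanishes for large $|\tau|$ and is affine in $\xi$ for large $|\xi|$. So $g_i-\xi^2/2$ has compact support, and $|L_ig_i-\rho_1|\le\delta\rho_1$ when $R_1$ is large.

Near the origin $g_i=O(|x|^4)$, so $|\nabla^2g_i|\le C\rho_1$ everywhere. Choose $b\in(0,1)$ with $b\sum_{i\ge3}|\nabla^2g_i|\le\delta\rho_1$.

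Next put $S=\Psi(x_2)\zeta(x_1/R_2)$, with $R_2\ge2R$ so large that $|\partial_{11}S|+|\partial_{12}S|\le b\delta$. These two derivatives vanish for $|x_1|\le R$. Define
$$v_1=S+P-b\sum_{i\ge3}g_i,\qquad v_2=S-P,\qquad v_3=bg_3-2S,\qquad v_i=bg_i\quad(i>3),$$
with $b_1=b_2=1$ and $b_i=b$ otherwise. Then $\sum_iv_i=0$, and
$$L_1(S+P)=\rho_0+\Delta S+(\Delta P+2\partial_{12}S),\qquad L_2(S-P)=\rho_0+\Delta S-(\Delta P+2\partial_{12}S).$$
The function $\rho_0+\Delta S$ equals $\rho_1$ for $|x_1|\le R$ and is $1+O(\delta)$ elsewhere. Together with the choices of $b$ and $R_2$, this gives $L_iv_i/b_i=(1+O(\delta))\rho_1$ for every $i$.

*Step 4: exactness near the origin.* Each $v_i$ is invariant under $x\mapsto-x$, and $L_iv_i(0)=0$. Subtract from $v_i$ its second-order Taylor polynomial at the origin. This changes neither $L_iv_i$ nor $\sum_iv_i$, and makes $v_i=O(|x|^4)$.

Take a cutoff $\sigma$ supported in $B_1$ and equal to $1$ near the origin, with $|x||\nabla\sigma|+|x|^2|\nabla^2\sigma|\le\kappa$. A slowly varying function of $\ln|x|$ achieves this for any $\kappa>0$. With $V_i$ from (4), replace $v_i$ by $v_i+\sigma(V_i-v_i)$, and put $\rho=(1-\sigma)\rho_1+\sigma|x|^2$.

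The derivatives of $\sigma$ contribute at most $C\kappa\rho$ to $L_iv_i/b_i$. Small $\delta$, followed by small $\kappa$, gives (a)–(c). ∎

### B.2 A nonlinear block

**Lemma 4.** *Let $A_1,\dots,A_m\succ0$ satisfy $\sum_iA_i=mI$, and let $\eta\in(0,1)$. There are an open ellipse $E$ centered at $0$ with $\overline{3E}\subset B_1$, and smooth functions $U_i^t$ depending continuously on $t\in[0,1]$ in the $C^2$ norm, with the following properties. Write $J_i^t=\det\nabla^2U_i^t/\det A_i$.*

- *(a) $\sum_iU_i^t=\frac m2|x|^2$. Outside $B_1$, $U_i^t=\frac12A_ix\cdot x$. Outside $3E$, $U_i^t=U_i^0$.*
- *(b) Outside $E$, $\nabla^2U_i^t\succ0$ and $|\ln(J_i^t/J_1^t)|\le\eta$. On $2E$, $J_1^t=\dots=J_m^t$.*
- *(c) Each $U_i^0$ is convex. For $t>0$, $J_1^t<0$ somewhere in $E$.*
- *(d) There is $C$ such that every Lipschitz tuple $\phi$ with $\sum_i\phi_i=0$ satisfies*
$$\int_{2E}|\nabla\phi|^2\le C\sum_i\int_{2E}\operatorname{cof}(\nabla^2U_i^0)\nabla\phi_i\cdot\nabla\phi_i.$$

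*Proof.* Apply Lemma 3 with $\eta/10$, and take $Q_i$ from (4). Put
$$\Phi_i^\varepsilon(z)=\frac{L_iz}{b_i}+\varepsilon\frac{\det\nabla^2z}{\det A_i}.$$
By (1), for $\varepsilon>0$,
$$\det\nabla^2\Big(\frac{\det A_i}{2b_i\varepsilon}\ell_i^2+z\Big)=\frac{\det A_i}\varepsilon\,\Phi_i^\varepsilon(z).\tag{5}$$

*Step 1: an exact local solution.* Let $H=\{z\in\mathbb R^m:\sum_iz_i=0\}$, and let $\Pi$ be the orthogonal projection onto $H$. For an $H$-valued function $Z$, consider the system
$$\Pi\big(\Phi_i^\varepsilon(Z_i)\big)_{i=1}^m=0.$$
On the line $x_2=0$, prescribe the Cauchy data of $v-tQ$. These data are polynomial near the origin.

The system is affine in $\partial_{22}Z$. At $\varepsilon=0$ the coefficient of $\partial_{22}Z$ has the quadratic form $\sum_i[e_i]_2^2z_i^2/b_i$. This form is positive definite on $H$, because only $e_3$ is horizontal. So the system can be solved analytically for $\partial_{22}Z$.

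Apply the Cauchy–Kovalevskaya theorem with $\varepsilon,t$ as additional variables. It gives a solution $Z^{\varepsilon,t}$, jointly analytic for small $|\varepsilon|,|t|$ and for $x$ near $\overline{3B}$. Here $B$ is a disc about the origin, small enough that Lemma 3(c) holds on $3B$. By uniqueness, $Z^{0,t}=v-tQ$.

*Step 2: gluing.* Let $\sigma$ be a cutoff equal to $1$ on $2B$ and supported in $3B$. Put
$$v^{\varepsilon,t}=v+\sigma(Z^{\varepsilon,t}-v),\qquad U_i^t=\frac{\det A_i}{2b_i\varepsilon}\ell_i^2+v_i^{\varepsilon,t}.$$
The Hessians of $v^{\varepsilon,t}$ are bounded, and converge uniformly to those of $v$ as $(\varepsilon,t)\to0$. Fix a small $t_0>0$ and then a small $\varepsilon>0$.

For $|t|\le t_0$, the trace of $\nabla^2U_i^t$ is positive, and $|\Phi_i^\varepsilon(v_i^{\varepsilon,t})/\rho-1|\le\eta/5$ outside $B$. By (5), property (b) holds with $B$ in place of $E$ and $\eta/2$ in place of $\eta$.

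On $2B$ the common value of $\Phi_i^\varepsilon(v_i^{\varepsilon,t})$ is close to $|x|^2-t$. Its minimum over $\overline B$ is thus positive at $t=-t_0$ and negative at $t=t_0$. Let $t_*$ be the largest $t\le t_0$ for which this minimum is nonnegative. Reparametrizing $[t_*,t_0]$ by $[0,1]$ gives (c).

*Step 3: coercivity.* First let $\phi$ be $H$-valued and compactly supported. For each frequency $\xi$, all but at most one index satisfy $|e_i\cdot\xi|\ge c|\xi|$. The remaining component of $\hat\phi(\xi)$ is minus the sum of the others. By Plancherel's theorem,
$$\sum_i\int(e_i\cdot\nabla\phi_i)^2\ge c\int|\nabla\phi|^2.$$
Consequently
$$\sum_i\int\operatorname{cof}(\nabla^2U_i^0)\nabla\phi_i\cdot\nabla\phi_i\ge(c/\varepsilon-C)\int|\nabla\phi|^2,$$
with $c,C$ independent of $\varepsilon$. We take $\varepsilon$ in Step 2 small enough that $c/\varepsilon-C\ge1$.

For general $\phi$, subtract its mean over the annulus $2B\setminus B$. Then multiply by a cutoff equal to $1$ on $B$ and supported in $2B$. By Poincaré's inequality, the additional terms are at most $C\int_{2B\setminus B}|\nabla\phi|^2$. The cofactor matrices are uniformly positive definite on the annulus and nonnegative on $B$. This proves (d).

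*Step 4: matching the matrices $A_i$.* After subtracting constants with zero sum, $U_i^t=\frac12G_ix\cdot x$ for large $|x|$, with $G_i\succ0$ independent of $t$. The sum $\sum_iU_i^t$ is a positive definite quadratic form, and a linear change of variables makes it $\frac m2|x|^2$. This change multiplies all determinants by one factor, preserves (d), and turns $B$ into an ellipse.

For $\tau\in[0,1]$ put
$$G_i(\tau)=\exp\big((1-\tau)\ln G_i+\tau\ln A_i\big),\qquad\Sigma(\tau)=\frac1m\sum_iG_i(\tau),\qquad\hat G_i=\Sigma^{-1/2}G_i(\tau)\Sigma^{-1/2}.$$
The path $\hat G_i$ joins $G_i$ to $A_i$, and $\sum_i\hat G_i=mI$. The logarithms of the ratios of the numbers $\det\hat G_i/\det A_i$ are $1-\tau$ times their initial values.

In the far region, replace $U_i^t$ by $\frac12\hat G_i(\tau(x))x\cdot x$. Here $\tau$ increases radially from $0$ to $1$ and satisfies $|x||\nabla\tau|+|x|^2|\nabla^2\tau|\le\kappa$. The new Hessian is $\hat G_i+O(\kappa)$, so (b) holds for small $\kappa$. Finally, replace $U(x)$ by $\lambda^{-2}U(\lambda x)$ with $\lambda$ large. ∎

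### B.3 A regular point

**Lemma 5.** *Under the assumptions of Proposition 1, there is $x_0\in D$ near which all $u_i$ are $C^2$ with positive definite Hessians.*

*Proof.* By Lemma 2 and $\nu(D)>0$, there is a point $x_0\in D$ where all $u_i$ have second-order expansions with positive definite Hessians. Fix a compact neighborhood $\mathcal N$ of $\nabla^2u(x_0)$ consisting of positive definite tuples.

Let $P^{x,r}$ be the $L^2(B_r(x))$ projection of $u$ onto tuples of polynomials of degree at most two. Put
$$A^{x,r}=\nabla^2P^{x,r},\qquad\mathcal E(x,r)=r^{-3}\|u-P^{x,r}\|_{L^2(B_r(x))}.$$
We claim that for some $\vartheta\in(0,\frac14)$ and $\varepsilon_0>0$,
$$A^{x,r}\in\mathcal N,\quad\mathcal E(x,r)\le\varepsilon_0,\quad r\le\varepsilon_0\mathcal E(x,r)\quad\Longrightarrow\quad\mathcal E(x,\vartheta r)\le\tfrac12\mathcal E(x,r).\tag{6}$$

Put $v(z)=r^{-2}(u-P^{x,r})(x+rz)$ on $B_1$. Its $L^2$ norm is $\mathcal E$. Also $\sum_iv_i=0$, because $\sum_iu_i$ is quadratic. Write $A=A^{x,r}$, $a_i=\mu_i(\nabla u_i(x))$ and $N_i=\frac12\operatorname{cof}(A_i+\nabla^2u_i)$. The matrices $N_i$ are bounded and uniformly positive definite. Lemma 2, (1) and the Lipschitz continuity of $\mu_i$ give
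$$a_i\operatorname{div}(N_i\nabla v_i)=g+\beta_i+O(r).\tag{7}$$
Here the function $g$ does not depend on $i$, and the $\beta_i$ are constants with zero sum.

Let $\sigma$ be a cutoff in $B_1$ equal to $1$ on $B_{1/2}$. Testing differences of the equations (7) with $\sigma^2$ gives
$$|\beta|\le C\|\sigma\nabla v\|_2+Cr.$$
Testing the $i$-th equation with $\sigma^2v_i$ and summing removes $g$, and gives
$$\|\sigma\nabla v\|_2^2\le C\mathcal E\big(\|\sigma\nabla v\|_2+|\beta|+r\big).$$
Hence $\|\sigma\nabla v\|_2+|\beta|\le C\mathcal E$ when $r\le\mathcal E$.

Fix $\vartheta$ and suppose that (6) fails along a sequence $\varepsilon_0\to0$. Pass to a subsequence along which $v/\mathcal E\to V$ in $L^2(B_{1/2})$ and $A$, $a_i$, $\beta/\mathcal E$ converge. We have
$$\operatorname{div}(N_i\nabla v_i)=\operatorname{cof}A_i:\nabla^2v_i+\det\nabla^2v_i.$$
For a test function $\varphi$ in $B_{1/2}$,
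$$\int\varphi\det\nabla^2v_i=-\frac12\int\operatorname{cof}(\nabla^2\varphi)\nabla v_i\cdot\nabla v_i=O(\mathcal E^2).$$
So $\Pi(a_i\operatorname{cof}A_i:\nabla^2V_i)_i$ is a bounded constant.

This is a strongly elliptic system with constant coefficients for the $H$-valued function $V$. Interior estimates bound $\nabla^3V$ on $B_{1/4}$, independently of $\vartheta$. Taylor's formula gives $\limsup\mathcal E(x,\vartheta r)/\mathcal E(x,r)\le C\vartheta$. For small $\vartheta$ this is a contradiction, which proves (6).

If $r>\varepsilon_0\mathcal E(x,r)$, use the trivial bound $\mathcal E(x,\vartheta r)\le\vartheta^{-3}\mathcal E(x,r)$. So the first two hypotheses of (6) imply $\mathcal E(x,\vartheta r)\le\frac12\mathcal E(x,r)+Cr$. Also $|A^{x,\vartheta r}-A^{x,r}|\le C\mathcal E(x,r)$.

As $r\to0$, we have $\mathcal E(x_0,r)\to0$ and $A^{x_0,r}\to\nabla^2u(x_0)$. Thus, for a small fixed $r$ and all $x$ near $x_0$, these inequalities can be iterated indefinitely. They give $\mathcal E(x,\vartheta^kr)\le C2^{-k}$. By Campanato's characterization of Hölder spaces [16], $u$ is $C^{2,\alpha}$ near $x_0$ for some $\alpha>0$. ∎

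### B.4 Inserting the block

Take $x_0$ from Lemma 5. Put $A_i=\nabla^2u_i(x_0)$ and $a_i=\mu_i(\nabla u_i(x_0))$. Near $x_0$ the measure $\nu$ has a continuous density, and $\nu(x_0)=a_i\det A_i$. Let $T_i$ be the second-order Taylor polynomial of $u_i$ at $x_0$.

Fix $\eta$ and the block of Lemma 4. Let $\sigma$ be a cutoff equal to $1$ on $B_1$ with compact support in $B_2$. For small $r$, write $z=(x-x_0)/r$ and $D_0=B_{2r}(x_0)$, and define
$$u_i^t=u_i+\sigma(z)(T_i-u_i)+r^2\big(U_i^t(z)-\tfrac12A_iz\cdot z\big),$$
$$\nu^t=(1-\sigma(z))\,\nu+\sigma(z)\,a_1\det\nabla^2u_1^t\,dx.$$
Then $\sum_iu_i^t=\sum_iu_i$, so $w$ is unchanged. From now on $E$ denotes the inserted ellipse $x_0+rE$. The measure $\nu^t$ is signed, and is nonnegative outside $E$.

On $\overline{D_0}$ we have $\nu^t=h_i^t\det\nabla^2u_i^t$, where the continuous positive function $h_i^t$ has these properties:

- it equals $a_i$ on $2E$;
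- it is within a factor $e^{\eta}$ of $a_i$ on $B_r(x_0)$;
- it is $a_i+o(1)$ on the remaining annulus as $r\to0$, because $\nabla^2u_i^t=A_i+o(1)$ there;
- it equals $\mu_i(\nabla u_i)$ near $\partial D_0$.

Fix a small $r$. Then $\nabla^2u_i^t\succeq cI$ on $\overline{D_0}\setminus E$, and $\nabla^2u_i^t\succeq-o(1)I$ on $E$ as $t\to0$. A segment with an endpoint outside $2E$ has at least a third of its length outside $E$. Integrating the Hessian along segments shows that, for small $t$, distinct points of $\overline{D_0}$ with the same image under $\nabla u_i^t$ must both lie in $2E$.

The set $Y_i=\nabla u_i(\overline{D_0})$ is a closed Jordan domain. The map $\nabla u_i^t$ agrees with $\nabla u_i$ near $\partial D_0$, so it has degree one over the interior of $Y_i$. Its image of $D_0$ is connected and misses $\partial Y_i$. That image is therefore exactly the interior of $Y_i$.

Since $h_i^t$ is constant on $2E$, the rules
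$$\mu_i^t\circ\nabla u_i^t=h_i^t\ \text{ on }\overline{D_0},\qquad\mu_i^t=\mu_i\ \text{ outside }Y_i$$
define a continuous positive function on $\Omega$. For small $r$ it is within a factor $e^{2\eta}$ of $\mu_i$. Also $\mu_i^t\to\mu_i^0$ uniformly as $t\to0$.

By the degree formula, every $\mu_i^t$ has total mass $\nu^t(\Omega)$. The system (2) is homogeneous in $(\mu,\nu)$, so Lemmas 1 and 2 apply to tuples of any common mass. We normalize only at the end.

At $t=0$ the functions $u_i^0$ are potentials and $\nu^0\ge0$. For $y\notin Y_i$, a maximizer of $x\cdot y-u_i(x)$ lies outside $\overline{D_0}$. It remains a local, hence global, maximizer for $u_i^0$. On $Y_i$ the area formula applies. Thus $(\nabla(u_i^0)^*)_\#\mu_i^0=\nu^0$, and $(u^0,\nu^0)$ is the solution for $\mu^0$.

### B.5 The gap opens

**Lemma 6.** *For all small $t>0$, the solution $(\tilde u,\tilde\nu)$ for $\mu^t$ has a gap $\tilde w$ that is positive somewhere in $D$.*

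*Proof.* Suppose that $\tilde w\equiv0$ on $D$ along a sequence $t\to0$. By Lemma 1, $\tilde u\to u^0$ uniformly. By convexity, $\nabla\tilde u\to\nabla u^0$ uniformly on $\overline{D_0}$.

Put $\phi_i=u_i^t-\tilde u_i$. Then $\sum_i\phi_i=m(\tilde w-w)$, which vanishes on $D$. We have $w\,\nu^t=0$ and $\tilde w\,\tilde\nu=0$, and $\nu^t\ge0$ outside $D$. Hence
$$\sum_i\int\phi_i\,d(\nu^t-\tilde\nu)=m\int\tilde w\,d\nu^t+m\int w\,d\tilde\nu\ge0.\tag{8}$$

*Localization.* Choose a continuous cutoff $\chi_i$ with compact support in the interior of $Y_i$, equal to $1$ near $\nabla u_i^0(\overline{3E})$. Put
$$f_i=\chi_i\mu_i^t,\qquad g_i=(1-\chi_i)\mu_i^t,\qquad X_i=\nabla(u_i^0)^*,\qquad\tilde X_i=\nabla\tilde u_i^*.$$
For small $t$,
$$\int\phi_i\,d\nu^t=\int_{D_0}\phi_if_i(\nabla u_i^t)\det\nabla^2u_i^t\,dx+\int\phi_i(X_i)g_i\,dy,$$
$$\int\phi_i\,d\tilde\nu=\int_{D_0}\phi_if_i(\nabla\tilde u_i)\det\nabla^2\tilde u_i\,dx+\int\phi_i(\tilde X_i)g_i\,dy.$$

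For the first identity, the part of $\nu^t$ omitted from the integral over $D_0$ is carried outside $3E$. Nothing depends on $t$ there, so this part equals $(X_i)_\#g_i$.

For the second, let $y\in\operatorname{supp}\chi_i$. All maximizers of $x\cdot y-u_i^0(x)$ lie in $D_0$. By uniform convergence the same is true for $\tilde u_i$, and Lemma 2 applies.

Adding the inequalities that define the maximizers $X_i$ and $\tilde X_i$ gives
$$(u_i^0-\tilde u_i)(X_i)\le(u_i^0-\tilde u_i)(\tilde X_i).$$
Where $g_i>0$, both points lie outside $3E$, and there $u_i^0=u_i^t$. So $\phi_i(X_i)\le\phi_i(\tilde X_i)$ on that set, and (8) yields
$$\sum_i\int_{D_0}\phi_i\Big[f_i(\nabla u_i^t)\det\nabla^2u_i^t-f_i(\nabla\tilde u_i)\det\nabla^2\tilde u_i\Big]dx\ge0.\tag{9}$$

*Coercivity.* Put $u_{i,s}=\tilde u_i+s\phi_i$ for $s\in[0,1]$. For smooth functions,
$$\partial_s\big[f_i(\nabla u_{i,s})\det\nabla^2u_{i,s}\big]=\operatorname{div}\big[f_i(\nabla u_{i,s})\operatorname{cof}(\nabla^2u_{i,s})\nabla\phi_i\big].$$
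For small $t$, $f_i(\nabla u_{i,s})$ vanishes near $\partial D_0$. So integration against $\phi_i$ produces no boundary term. The integrated identity extends by mollification to continuous $f_i$ and $C^{1,1}$ functions. Thus (9) becomes
$$\sum_i\int_0^1\!\!\int_{D_0}f_i(\nabla u_{i,s})\operatorname{cof}(\nabla^2u_{i,s})\nabla\phi_i\cdot\nabla\phi_i\,dx\,ds\le0.$$

Since $\tilde u_i$ is convex, $\operatorname{cof}\nabla^2u_{i,s}\succeq s\operatorname{cof}\nabla^2u_i^t$. The integrand is therefore nonnegative outside $2E$. On $2E$ we have $c\le f_i(\nabla u_{i,s})\le C$ and $\operatorname{cof}\nabla^2u_i^t\succeq\operatorname{cof}\nabla^2u_i^0-o(1)I$, where $\operatorname{cof}\nabla^2u_i^0\succeq0$. Lemma 4(d) now gives
$$(c-o(1))\int_{2E}|\nabla\phi|^2\le0.$$
So for small $t$, $u_1^t$ differs on $2E$ from the convex function $\tilde u_1$ by a constant. This contradicts Lemma 4(c). ∎

Dividing $\mu^t$ by its mass gives a tuple in $\mathcal D_m$ within a factor $e^{4\eta}$ of $\mu$. Since $\eta$ is arbitrary, Proposition 1 is proved.

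### B.6 Final compilation

Let $D$ range over the open discs in $\Omega$ with rational centers and radii. Put
$$\mathcal O_D=\{\mu:w\not\equiv0\text{ on }D\},\qquad\mathcal Z_D=\{\mu:\nu(D)=0\}.$$
By Lemma 1, $\mathcal O_D$ is open and $\mathcal Z_D$ is closed.

The open set $\mathcal O_D\cup\operatorname{int}\mathcal Z_D$ is dense. To see this, let $\mathcal V$ be a nonempty open set disjoint from $\mathcal O_D$. If the open set $\mathcal V\setminus\mathcal Z_D$ were nonempty, it would contain a Lipschitz tuple. Proposition 1 would then give a point of $\mathcal V\cap\mathcal O_D$. Hence $\mathcal V\subset\operatorname{int}\mathcal Z_D$.

By Baire's theorem,
$$\mathcal G=\bigcap_D\big(\mathcal O_D\cup\operatorname{int}\mathcal Z_D\big)$$
is a dense $G_\delta$ set. Let $\mu\in\mathcal G$ and $x\in\operatorname{supp}\nu$. Since $\nu(\partial\Omega)=0$, every neighborhood of $x$ contains a rational disc $D$ with $\nu(D)>0$. Then $\mu\in\mathcal O_D$, so $w>0$ somewhere in $D$.

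As $w=0$ on the support, the support has empty interior. It has positive area because $\nu$ has a density. ∎

## Appendix C. Proof of Theorem 2

### C.1 Dual representation

Minimize over all $m$ plans at once. The optimal plans are positive, because a positive feasible tuple exists and $t\ln t$ has infinite slope at zero. Lagrange's rule gives vectors $z_i,s_i$ with $\sum_iz_i=0$ and
$$X^i_{kl}=\frac{[q_i]_l}d\,e^{([z_i]_k+[s_i]_l-M_{kl})/\gamma},\qquad[s_i]_l=-\gamma\ln\frac1d\sum_ke^{([z_i]_k-M_{kl})/\gamma}.$$
Put
$$[F_i]_k=-\gamma\ln\sum_l[q_i]_le^{([s_i]_l-M_{kl})/\gamma},\qquad\bar F=\frac1m\sum_iF_i.$$
Summing over $l$, and then averaging over $i$, gives
$$\gamma\ln(d\,[p_\gamma]_k)=[z_i]_k-[F_i]_k=-[\bar F]_k.\tag{10}$$

The entries of each $F_i$ differ from one another by at most $\|M\|_\infty$, and some entry of $p_\gamma$ is at least $1/d$. This proves part 1.

By (10), the entries of $z_i=F_i-\bar F$ differ by at most $2\|M\|_\infty$. Subtracting from each $z_i$ its mean gives the dual minimizer used in Remark 3.

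### C.2 Passage to the limit

For a discretization, extend $s_i$ and $F_i$ to $\Omega$ by the same formulas with the cost $|x-y|^2$. Put
$$\varphi_i^\gamma(y)=\tfrac12\big(|y|^2-s_i(y)\big),\qquad u_i^\gamma(x)=\tfrac12\big(|x|^2-F_i(x)\big),\qquad w^\gamma=\tfrac12\bar F.$$
The first two functions are of log-sum-exp form, so they are convex with gradients in $\Omega$. In this notation,
$$u_i^\gamma(x)=\frac\gamma2\ln\sum_l[q_i]_l\,e^{2(x\cdot\omega_l-\varphi_i^\gamma(\omega_l))/\gamma},\tag{11}$$
$$[p_\gamma]_k=\frac1de^{-2w^\gamma(\omega_k)/\gamma},\qquad X^i_{kl}=[p_\gamma]_k[q_i]_l\,e^{2(\omega_k\cdot\omega_l-u_i^\gamma(\omega_k)-\varphi_i^\gamma(\omega_l))/\gamma}.\tag{12}$$

Take any sequence with $\gamma\to0$ and $d\to\infty$. The functions $w^\gamma$ are equi-Lipschitz and $p_\gamma$ has mass one, so (12) forces $\min w^\gamma\to0$. Shift the $z_i$ by constants with zero sum so that the values $u_i^\gamma(o)$ coincide. All the functions above are then uniformly bounded.

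Along a subsequence, they converge uniformly to limits $\hat\varphi_i,\hat u_i,\hat w$, and the measures $p_\gamma$ converge weakly to some $\hat\nu$. The plans converge weakly to couplings of $\hat\nu$ and $\mu_i$. By (12), $\hat w\ge0$ and $\hat\nu$ is carried by $\{\hat w=0\}$.

Because $\mu_i$ is bounded below, (11) gives $\hat u_i(x)=\max_{y\in\Omega}(x\cdot y-\hat\varphi_i(y))$. Hence $\hat\varphi_i\ge\hat u_i^*$. By (12), the limit plan is carried by $\{\hat u_i(x)+\hat\varphi_i(y)\le x\cdot y\}$, and therefore by $\{\hat u_i(x)+\hat u_i^*(y)=x\cdot y\}$.

So $(\hat u,\hat\nu)$ satisfies (2), and $\hat w=w$ by Lemma 1. Thus $w^\gamma\to w$ uniformly, which is part 2.

For part 3, Theorem 1 gives a disc $D'\subset\Omega$ inside the given disc and a constant $c>0$ with $w\ge c$ on $D'$. By part 2, eventually $\gamma\ln(d\,[p_\gamma]_k)\le-c$ whenever $\omega_k\in D'$. This is (3). ∎
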